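\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\La}{\mathcal{L}_{\alpha}}
\newcommand{\hLa}{\hat{\mathcal{L}}_{\alpha}}
\newcommand{\dX}{d_{\mathcal{X}}}
\newcommand{\dY}{d_{\mathcal{Y}}}

\title{Risk Bounds for Convex Distance Operator Transport:\\ A Short Proof by Jensen's Inequality}
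\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the non-asymptotic risk bound of Chung, Song, Kim and Park for Convex Distance Operator Transport (CDOT). The structural penalty of CDOT is the second moment of a conditional expectation. By Jensen's inequality, moving a coupling to new marginals therefore raises the penalty by at most four times the cost of the move. The statistical part of the bound follows by using this fact twice. The argument needs no duality, no Laguerre cells and no regularity of an optimal plan, and it removes three of the four original assumptions. The same representation gives a Frank--Wolfe error of $8\alpha/(T+1)$ after $T$ steps, in place of $32\alpha\,n_{\min}/(T+3)$. Risk consistency thus holds whenever the number of steps tends to infinity.
\end{abstract}

\section{Introduction}

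Optimal transport (OT) compares probability measures through their couplings \citep{villani}. When the measures live on different spaces, the Gromov--Wasserstein (GW) discrepancy and its fused variant score a coupling by how much it distorts pairwise distances \citep{memoli,vayer}. These objectives are not convex in general. \citet{cdot} propose a convex alternative, Convex Distance Operator Transport (CDOT). Their main theorem (Theorem~5.6 there) concerns a plan computed from samples by the Frank--Wolfe (FW) algorithm. It bounds the excess population risk of that plan by an optimization error plus a multiple of the Wasserstein-$1$ errors of the empirical measures.

The proof, however, takes several pages. It shows that the objective changes little, in absolute value, when an empirical plan is lifted to the population and when the optimal plan is discretized. These estimates rely on an explicit description of semi-discrete transport and on an optimal plan with Lipschitz conditional laws.

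In this paper, we replace them by a single one-sided inequality that holds for every coupling and all marginals. This is the strategy that \citet{en} use for regularized OT, and we show that it applies to the CDOT penalty. Table~\ref{tab:comparison} compares the two proofs. The gains are the following:
\begin{itemize}
\item \textbf{One comparison lemma.} Lifting and discretization are two uses of Lemma~\ref{lem:gluing}, which follows from Jensen's inequality and the triangle inequality.
\item \textbf{Fewer assumptions.} Only the Lipschitz condition on the features remains. Atoms, ties and irregular optimal plans are allowed.
\item \textbf{A smaller bound.} The optimization error is independent of the sample sizes, and the statistical constant is independent of the optimal plan.
\end{itemize}

\begin{table}[t]
\centering
\caption{The two proofs of the risk bound. Here $\alpha$ is the fusion weight, $n_{\min}$ is the smaller sample size, and $L_f$ and $L_W$ are Lipschitz constants of the features and of the conditional laws of an optimal plan.}
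\label{tab:comparison}
\medskip
\small
\begin{tabular}{lcc}
\toprule
 & \citet{cdot} & This paper\\
\midrule
Lipschitz features & assumed & assumed\\
No atoms, no ties & assumed & not needed\\
Lipschitz conditional laws & assumed & not needed\\
Duality, Laguerre cells, cell averaging & used & not needed\\
Optimization error & $32\alpha\,n_{\min}/(T+3)$ & $8\alpha/(T+1)$\\
Statistical constant & $8L_f+8L_W+16$ & $4(1-\alpha)L_f+4\alpha$\\
Steps for consistency & $T_n/n_{\min}\to\infty$ & $T_n\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} contains the notation and the earlier work. Section~\ref{sec:method} states the comparison lemma, Section~\ref{sec:estimation} treats the FW iteration, and Section~\ref{sec:risk} combines them into the risk bound. Section~\ref{sec:discussion} closes with some limitations. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

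\subsection{Notations}

Throughout, $(\X,\dX)$ and $(\Y,\dY)$ are compact metric spaces with Borel probability measures $\PP_X$ and $\PP_Y$. The features are continuous maps $f_{\X}:\X\to\mathcal{M}$ and $f_{\Y}:\Y\to\mathcal{M}$ into a compact set $\mathcal{M}\subset\mathbb{R}^k$, and $c_f(x,y)\coloneqq\|f_{\X}(x)-f_{\Y}(y)\|_2^2$. The tuple $(\X,\dX,\PP_X,f_{\X})$ is called an attributed compact metric-measure (mm) space. Following the normalization of \citet{cdot}, we take $\X$, $\Y$ and $\mathcal{M}$ to have diameter at most $1$.

We write $\Pi(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$, and $\pi(\cdot\mid x)$ and $\pi(\cdot\mid y)$ for the regular conditional laws of a coupling $\pi$. On a compact metric space with metric $d$, the Wasserstein-$1$ distance is $W_1(\mu,\mu')\coloneqq\min_{Q\in\Pi(\mu,\mu')}\int d(s,s')\,Q(ds,ds')$.

\subsection{Related Work}

The only earlier proof of the risk bound that we know is the original one \citep[Appendix~G.6]{cdot}. It uses Kantorovich duality to represent the optimal couplings between population and sample by Laguerre cells. It then compares the empirical and lifted penalties cell by cell. A separate cell-averaging argument controls the discretization of an optimal plan.

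The closest argument to ours is that of \citet[Definition~3.1, Lemma~3.2 and Theorem~3.7]{en}. They move a coupling to new marginals by gluing, call the result its \emph{shadow}, and control its divergence by the data processing inequality. \citet[Theorem~3.3]{lichen} apply this method to divergence-regularized GW. In these results the objective is a Wasserstein-Lipschitz cost plus a divergence. They do not cover the CDOT penalty, which depends on the metrics but is not even continuous in the coupling (Section~\ref{sec:gluing}).

Two further ingredients are present in \citet{cdot}, where they serve other purposes. The conditional-mean formula of Lemma~\ref{lem:representation} occurs in their proof of the dispersion gap, and the contractivity of conditional expectation occurs in their proof of the triangle inequality. Our contribution is to combine these with the shadow in Lemma~\ref{lem:gluing}. The FW analysis is the standard curvature argument \citep{fw,jaggi}, to which we add only a bound on the curvature of CDOT.

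\section{Proposed Method}\label{sec:method}

\subsection{CDOT as a Conditional Second Moment}

We state the objective for arbitrary marginals, so that one symbol covers both the population and the empirical problem.

\begin{definition}[CDOT; \citealp{cdot}]\label{def:cdot}
Let $\mu$ and $\nu$ be Borel probability measures on $\X$ and $\Y$, let $\pi\in\Pi(\mu,\nu)$, and let $0\le\alpha\le1$. Define $D_\mu:L^2(\mu)\to L^2(\mu)$ and $T_\pi:L^2(\nu)\to L^2(\mu)$ by
\[
(D_\mu g)(x)\coloneqq\int\dX(x,u)g(u)\,\mu(du),\qquad
(T_\pi g)(x)\coloneqq\int g(v)\,\pi(dv\mid x),
\]
and define $D_\nu$ in the same way from $\dY$. With $\|\cdot\|_{\mathrm{HS}}$ the Hilbert--Schmidt norm, set
\[
\F(\pi)\coloneqq\int c_f\,d\pi,\qquad
\R(\pi)\coloneqq\|D_\mu T_\pi-T_\pi D_\nu\|_{\mathrm{HS}}^2,\qquad
\La(\pi)\coloneqq(1-\alpha)\F(\pi)+\frac{\alpha}{2}\R(\pi).
\]
\end{definition}

The operator inside the norm has the integral kernel
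\begin{equation}\label{eq:kernel}
\Gamma_\pi(x,y)\coloneqq\int\dX(x,u)\,\pi(du\mid y)-\int\dY(v,y)\,\pi(dv\mid x)\;\in[-1,1].
\end{equation}
The next lemma expresses this kernel through two independent draws from $\pi$.

\begin{lemma}[Conditional mean]\label{lem:representation}
Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent with law $\pi\in\Pi(\mu,\nu)$, and put
\[
\Delta\coloneqq\dX(X_1,X_2)-\dY(Y_1,Y_2),\qquad U\coloneqq(X_1,Y_2).
\]
Then $U\sim\mu\otimes\nu$, and
\[
\Gamma_\pi(U)=\E[\Delta\mid U],\qquad \R(\pi)=\E\big[\Gamma_\pi(U)^2\big].
\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{pf:representation}.
\end{proof}

The GW cost of $\pi$ is $\E[\Delta^2]$. Lemma~\ref{lem:representation} says that CDOT conditions the distortion $\Delta$ on one coordinate of each draw before squaring it.

\subsection{Changing the Marginals}\label{sec:gluing}

We keep one of the four assumptions of \citet{cdot}, namely their Assumption~5.4.

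\begin{assumption}[Lipschitz features]\label{ass:lipschitz}
Both $f_{\X}$ and $f_{\Y}$ have Lipschitz constant at most $L_f$.
\end{assumption}

Under this assumption we write $\kappa\coloneqq2(1-\alpha)L_f+2\alpha$.

\begin{lemma}[Gluing inequality]\label{lem:gluing}
Suppose that Assumption~\ref{ass:lipschitz} holds. Let $Q_X\in\Pi(\mu,\mu')$ and $Q_Y\in\Pi(\nu,\nu')$ be couplings on $\X\times\X$ and $\Y\times\Y$, with total cost $\varepsilon\coloneqq\int\dX\,dQ_X+\int\dY\,dQ_Y$. For $\pi\in\Pi(\mu,\nu)$, define
\[
\pi'(dx',dy')\coloneqq\int Q_X(dx'\mid x)\,Q_Y(dy'\mid y)\,\pi(dx,dy).
\]
Then $\pi'\in\Pi(\mu',\nu')$, and
\[
\R(\pi')\le\R(\pi)+4\varepsilon,\qquad \La(\pi')\le\La(\pi)+\kappa\varepsilon.
\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{pf:gluing}.
\end{proof}

Gluing changes $\E[\Delta\mid U]$ in two ways. It replaces $U$ by a noisy version of $U$, which can only lower the second moment. It also perturbs $\Delta$, by at most $2\varepsilon$ on average.

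The reverse inequality is false. Take $\X=\Y=[0,1]$, and let $\pi$ be uniform on $\{(0,0),(1,\delta)\}$ with $0<\delta\le1$. Each coordinate determines the other, so $\R(\pi)=\E[\Delta^2]=(1-\delta)^2/2$. Moving the second coordinate to $0$ costs $\varepsilon=\delta/2$ and gives $\Gamma_{\pi'}=1/2$, so $\R(\pi')=1/4$. As $\delta\to0$, the cost vanishes while the penalty drops by nearly $1/4$. A two-sided estimate therefore needs extra hypotheses, whereas a bound on the excess risk needs only the side that always holds.

\subsection{Population-Level Properties}

The same viewpoint recovers Theorems~3.4, 3.5 and~3.7 of \citet{cdot}. We record them for completeness.

\begin{proposition}[Structure of CDOT; \citealp{cdot}]\label{prop:structure}
The following hold for $0\le\alpha\le1$ and continuous features.
\begin{description}
\item[(Existence and convexity).] $\La$ is convex on $\Pi(\mu,\nu)$ and attains its minimum there.
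\item[(Pseudometric).] $(\min_{\Pi(\PP_X,\PP_Y)}\La)^{1/2}$ is a pseudometric on attributed compact mm spaces.
\item[(Dispersion gap).] For every $\pi\in\Pi(\mu,\nu)$,
\[
\E[\Delta^2]-\R(\pi)=\iint\Big(\mathrm{Var}_{\pi(\cdot\mid y)}[\dX(x,\cdot)]+\mathrm{Var}_{\pi(\cdot\mid x)}[\dY(\cdot,y)]\Big)\,\mu(dx)\,\nu(dy).
\]
\end{description}
\end{proposition}
\begin{proof}
Given in Appendix~\ref{pf:structure}.
\end{proof}

The proof of the risk bound does not use Proposition~\ref{prop:structure}, except that existence allows the infimum in the statement to be read as a minimum.

\section{Finite-Sample Estimation}\label{sec:estimation}

Let $\hP_X=\sum_ia_i\delta_{x_i}$ and $\hP_Y=\sum_jb_j\delta_{y_j}$ be the empirical measures of samples of sizes $n_X$ and $n_Y$. Repeated observations are merged, so the atoms are distinct and the weights are positive. A coupling of these measures is a matrix $(\pi_{ij})$, and \eqref{eq:kernel} is linear in this matrix:
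\[
\Gamma_\pi(x_i,y_j)=\frac1{b_j}\sum_{l}\dX(x_i,x_l)\,\pi_{lj}-\frac1{a_i}\sum_{l}\pi_{il}\,\dY(y_l,y_j).
\]
On $\Pi(\hP_X,\hP_Y)$, the objective $\La$ therefore agrees with the quadratic polynomial
\begin{equation}\label{eq:empirical}
\hLa(\pi)\coloneqq(1-\alpha)\sum_{i,j}c_f(x_i,y_j)\,\pi_{ij}+\frac\alpha2\sum_{i,j}a_ib_j\,\Gamma_\pi(x_i,y_j)^2.
\end{equation}
For distinct observations, $a_i=1/n_X$ and $b_j=1/n_Y$. The last sum is then $n_Xn_Y\|D_{\hP_X}\pi-\pi D_{\hP_Y}\|_F^2$, so \eqref{eq:empirical} is exactly the empirical objective of \citet{cdot}.

Their Algorithm~1 is the FW iteration. It starts from any $\pi^{(0)}\in\Pi(\hP_X,\hP_Y)$ and sets
\begin{equation}\label{eq:fw}
\sigma^{(t)}\in\argmin_{\sigma\in\Pi(\hP_X,\hP_Y)}\big\langle\nabla\hLa(\pi^{(t)}),\sigma\big\rangle,\qquad
\pi^{(t+1)}=(1-\gamma_t)\pi^{(t)}+\gamma_t\sigma^{(t)},\qquad
\gamma_t=\frac{2}{t+2}.
\end{equation}
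After $T\ge1$ steps it returns $\hat\pi\coloneqq\pi^{(T)}$.

\begin{lemma}[Optimization error]\label{lem:fw}
For every $\sigma\in\Pi(\hP_X,\hP_Y)$,
\[
\La(\hat\pi)\le\La(\sigma)+\frac{8\alpha}{T+1}.
\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{pf:fw}.
\end{proof}

No sample size appears because the curvature is bounded directly through $|\Gamma_\pi|\le1$. The factor $n_{\min}\coloneqq\min\{n_X,n_Y\}$ in the original bound comes from estimating the smoothness and the diameter separately in the Frobenius norm.

\section{Risk Consistency}\label{sec:risk}

We now compare $\hat\pi$ with the population optimum. Write
\[
\La^*\coloneqq\inf_{\pi\in\Pi(\PP_X,\PP_Y)}\La(\pi),\qquad
\varepsilon_n\coloneqq W_1(\PP_X,\hP_X)+W_1(\PP_Y,\hP_Y).
\]

\begin{theorem}[Deterministic error bound]\label{thm:main}
Suppose that Assumption~\ref{ass:lipschitz} holds, and let $0\le\alpha\le1$. For arbitrary samples, let $\hat\pi$ be the output of \eqref{eq:fw} after $T\ge1$ steps. Take any $W_1$-optimal couplings $Q_X\in\Pi(\PP_X,\hP_X)$ and $Q_Y\in\Pi(\PP_Y,\hP_Y)$, and lift $\hat\pi$ to
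\[
\Phi_n(\hat\pi)(dx,dy)\coloneqq\int Q_X(dx\mid\hat x)\,Q_Y(dy\mid\hat y)\,\hat\pi(d\hat x,d\hat y).
\]
Then
\[
0\le\La(\Phi_n(\hat\pi))-\La^*\le\frac{8\alpha}{T+1}+4\big((1-\alpha)L_f+\alpha\big)\,\varepsilon_n.
\]
The empirical value also satisfies $|\hLa(\hat\pi)-\La^*|\le8\alpha/(T+1)+\kappa\varepsilon_n$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{pf:main}.
\end{proof}

Theorem~5.6 of \citet{cdot} asserts, under three further assumptions, that
\[
\big|\La(\Phi_n(\hat\pi))-\La^*\big|\le\frac{32\alpha\,n_{\min}}{T+3}+C\varepsilon_n
\]
for some constant $C>0$, with the same algorithm and the same lift. Since $8/(T+1)\le32/(T+3)$, Theorem~\ref{thm:main} implies this statement with $C=4\max\{1,L_f\}$. It also covers cases that those assumptions exclude. Examples are finite metric spaces, which have atoms, and the uniform measure on an interval, which has ties because $|x-x_1|-|x-x_2|$ is constant for $x\ge\max\{x_1,x_2\}$.

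\begin{corollary}[Risk consistency]\label{cor:consistency}
In the setting of Theorem~\ref{thm:main}, let the samples be initial segments of i.i.d.\ sequences from $\PP_X$ and $\PP_Y$. If $n_X,n_Y\to\infty$ and the number of steps satisfies $T_n\to\infty$, then $\La(\Phi_n(\hat\pi))$ and $\hLa(\hat\pi)$ converge to $\La^*$ almost surely.
\end{corollary}
\begin{proof}
On a separable metric space, empirical measures of an i.i.d.\ sequence converge weakly to its law almost surely \citep[Theorem~11.4.1]{dudley}. On a compact metric space, $W_1$ metrizes weak convergence \citep[Theorem~6.9]{villani}. Hence $\varepsilon_n\to0$ almost surely, and Theorem~\ref{thm:main} applies.
\end{proof}

\citet{cdot} report that $50$ to $200$ steps are enough in practice, although their bound grows with $n_{\min}$. Theorem~\ref{thm:main} shows that $8\alpha/\eta$ steps give an optimization error below $\eta$ at every sample size.

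\section{Discussion}\label{sec:discussion}

The CDOT risk bound rests on the fact that its kernel is the conditional mean of a bounded distortion. Conditioning gives the gluing inequality, and boundedness gives the FW rate. Neither step uses the form of the couplings between population and sample, or any property of an optimal plan.

Two limitations of the original theorem remain. First, the bound controls the risk of the lifted plan and gives no rate for its distance to the set of minimizers. Second, $\varepsilon_n$ decays slowly in high dimension, and we do not determine whether a faster rate holds under i.i.d.\ sampling.

\appendix

\section{Proof Roadmap}

Appendices~\ref{pf:representation}--\ref{pf:main} contain the whole proof of Theorem~\ref{thm:main}. Lemma~\ref{lem:representation} leads to Lemmas~\ref{lem:gluing} and~\ref{lem:fw}, and the theorem follows from these two in one chain of inequalities. Besides the basic rules of conditional expectation, we use two textbook facts: regular conditional laws exist on compact metric spaces, and the Hilbert--Schmidt norm of an integral operator is the $L^2$ norm of its kernel. Appendix~\ref{pf:structure} treats the population-level properties.

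\section{Proofs}

\subsection{Proof for Lemma~\ref{lem:representation}}\label{pf:representation}
\begin{proof}
For $g\in L^2(\nu)$, disintegration and Fubini's theorem give
\begin{align*}
(D_\mu T_\pi g)(x)&=\int\dX(x,u)g(y)\,\pi(du,dy)=\int\Big(\int\dX(x,u)\,\pi(du\mid y)\Big)g(y)\,\nu(dy),\\
(T_\pi D_\nu g)(x)&=\int\Big(\int\dY(v,y)\,\pi(dv\mid x)\Big)g(y)\,\nu(dy).
\end{align*}
Thus $D_\mu T_\pi-T_\pi D_\nu$ has kernel $\Gamma_\pi$, and $\R(\pi)=\int\Gamma_\pi^2\,d(\mu\otimes\nu)$. The two draws are independent, so $U\sim\mu\otimes\nu$, and given $U=(x,y)$ the pair $(X_2,Y_1)$ has law $\pi(\cdot\mid y)\otimes\pi(\cdot\mid x)$. Integrating $\Delta=\dX(x,X_2)-\dY(Y_1,y)$ against this law gives \eqref{eq:kernel}.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:gluing}}\label{pf:gluing}
\begin{proof}
Let $(X_i,Y_i,X_i',Y_i')$, $i=1,2$, be independent with law $\pi(dx,dy)\,Q_X(dx'\mid x)\,Q_Y(dy'\mid y)$. Then $(X_i,X_i')\sim Q_X$, $(Y_i,Y_i')\sim Q_Y$ and $(X_i',Y_i')\sim\pi'$. In particular $\pi'\in\Pi(\mu',\nu')$, and the displacement
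\[
\rho_i\coloneqq\dX(X_i,X_i')+\dY(Y_i,Y_i')
\]
has mean $\varepsilon$. Define $\Delta,U$ as in Lemma~\ref{lem:representation}, and define $\Delta',U'$ likewise from the primed variables. The triangle inequality gives $|\Delta'-\Delta|\le\rho_1+\rho_2$.

\medskip\noindent\textbf{Step 1: Replace $U$ by $U'$.}
Given $(X_1,Y_1,X_2,Y_2)$, the pair $U'=(X_1',Y_2')$ has law $Q_X(\cdot\mid X_1)\otimes Q_Y(\cdot\mid Y_2)$, which depends only on $U$. So $\Delta$ and $U'$ are conditionally independent given $U$, and
\[
H\coloneqq\E[\Delta\mid U']=\E\big[\E[\Delta\mid U,U']\;\big|\;U'\big]=\E[\Gamma_\pi(U)\mid U'].
\]
By Jensen's inequality, $\E[H^2]\le\E[\Gamma_\pi(U)^2]=\R(\pi)$.

\medskip\noindent\textbf{Step 2: Replace $\Delta$ by $\Delta'$.}
Scalars or vectors $p,q$ of norm at most $1$ satisfy
\begin{equation}\label{eq:square}
\|p\|_2^2-\|q\|_2^2=\langle p+q,\,p-q\rangle\le2\|p-q\|_2.
\end{equation}
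Both $H$ and $H'\coloneqq\E[\Delta'\mid U']$ lie in $[-1,1]$, and $\E|H'-H|\le\E|\Delta'-\Delta|\le2\varepsilon$. Lemma~\ref{lem:representation} for $\pi'$ now gives
\[
\R(\pi')=\E[(H')^2]\le\E[H^2]+2\,\E|H'-H|\le\R(\pi)+4\varepsilon.
\]

\noindent\textbf{Step 3: Features.}
Apply \eqref{eq:square} to $p=f_{\X}(X_1')-f_{\Y}(Y_1')$ and $q=f_{\X}(X_1)-f_{\Y}(Y_1)$. Since $\|p-q\|_2\le L_f\rho_1$, taking expectations gives $\F(\pi')\le\F(\pi)+2L_f\varepsilon$. Weighting this bound by $1-\alpha$ and the previous one by $\alpha/2$ gives $\La(\pi')\le\La(\pi)+\kappa\varepsilon$.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:fw}}\label{pf:fw}
\begin{proof}
For $\pi,\tau\in\Pi(\hP_X,\hP_Y)$ and $0\le\gamma\le1$, expanding the quadratic \eqref{eq:empirical} gives
\[
\hLa\big(\pi+\gamma(\tau-\pi)\big)=\hLa(\pi)+\gamma\big\langle\nabla\hLa(\pi),\tau-\pi\big\rangle+\frac{\alpha\gamma^2}{2}\sum_{i,j}a_ib_j\big(\Gamma_\tau(x_i,y_j)-\Gamma_\pi(x_i,y_j)\big)^2.
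\]
The last term lies in $[0,2\alpha\gamma^2]$, because $|\Gamma_\tau|,|\Gamma_\pi|\le1$ and $\sum_{i,j}a_ib_j=1$.

Put $h_t\coloneqq\hLa(\pi^{(t)})-\hLa(\sigma)$. The choice of $\sigma^{(t)}$ and the expansion with $(\tau,\gamma)=(\sigma,1)$ give
\[
\big\langle\nabla\hLa(\pi^{(t)}),\sigma^{(t)}-\pi^{(t)}\big\rangle\le\big\langle\nabla\hLa(\pi^{(t)}),\sigma-\pi^{(t)}\big\rangle\le-h_t.
\]
The expansion with $(\tau,\gamma)=(\sigma^{(t)},\gamma_t)$ then gives $h_{t+1}\le(1-\gamma_t)h_t+2\alpha\gamma_t^2$. Multiplying by $(t+1)(t+2)$, we obtain
\[
(t+1)(t+2)\,h_{t+1}\le t(t+1)\,h_t+8\alpha.
\]
Summing over $t=0,\dots,T-1$ yields $T(T+1)h_T\le8\alpha T$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}\label{pf:main}
\begin{proof}
The couplings $Q_X,Q_Y$ have total cost $\varepsilon_n$, and so do their transposes. Gluing $\hat\pi$ along the transposes produces $\Phi_n(\hat\pi)\in\Pi(\PP_X,\PP_Y)$. Gluing an arbitrary $\pi\in\Pi(\PP_X,\PP_Y)$ along $Q_X,Q_Y$ produces some $\pi'\in\Pi(\hP_X,\hP_Y)$. Hence
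\begin{align*}
\La^*\le\La(\Phi_n(\hat\pi))
&\le\La(\hat\pi)+\kappa\varepsilon_n &&\text{(Lemma~\ref{lem:gluing})}\\
&\le\La(\pi')+\frac{8\alpha}{T+1}+\kappa\varepsilon_n &&\text{(Lemma~\ref{lem:fw})}\\
&\le\La(\pi)+\frac{8\alpha}{T+1}+2\kappa\varepsilon_n &&\text{(Lemma~\ref{lem:gluing})}.
\end{align*}
Taking the infimum over $\pi$ proves the first claim. The same chain shows that $\La(\hat\pi)-\La^*$ lies between $-\kappa\varepsilon_n$ and $8\alpha/(T+1)+\kappa\varepsilon_n$, which proves the second.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:structure}}\label{pf:structure}

The existence argument below replaces the use of the weak operator topology in \citet{cdot}. The remaining arguments are theirs, written in the notation of Lemma~\ref{lem:representation}.

\begin{proof}
\textbf{(Existence and convexity).}
When the marginals are fixed, the conditional laws of a mixture of couplings are the mixtures of their conditional laws. So $\pi\mapsto\Gamma_\pi\in L^2(\mu\otimes\nu)$ is affine, and $\La$ is convex.

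By Lemma~\ref{lem:representation}, $\E[2h(U)\Delta-h(U)^2]=\R(\pi)-\|\Gamma_\pi-h\|_{L^2(\mu\otimes\nu)}^2$ for every continuous $h$. Continuous functions are dense in $L^2(\mu\otimes\nu)$, so
\[
\R(\pi)=\sup_{h\in C(\X\times\Y)}\E\big[2h(U)\Delta-h(U)^2\big].
\]
Each expectation is the integral of a fixed continuous function against $\pi\otimes\pi$, and $\pi\mapsto\pi\otimes\pi$ is weakly continuous \citep[Theorem~2.8]{billingsley}. Thus $\R$ is weakly lower semicontinuous. Since $\F$ is weakly continuous and $\Pi(\mu,\nu)$ is nonempty and weakly compact, the minimum is attained.

\medskip\noindent\textbf{(Pseudometric).}
The objective is nonnegative, and it vanishes at the diagonal coupling of a space with itself, where $\Delta=0$ and the features agree. Exchanging the two spaces transposes $\Gamma_\pi$ and changes its sign, which gives symmetry.

For the triangle inequality, take a third space and optimal couplings $\pi_{XY}$ and $\pi_{YZ}$. Let $(X_i,Y_i,Z_i)$, $i=1,2$, be independent with law $\PP_Y(dy)\,\pi_{XY}(dx\mid y)\,\pi_{YZ}(dz\mid y)$. Let $\pi_{XZ}$ be the law of $(X_1,Z_1)$, and put $V\coloneqq(X_1,Z_2)$. For $AB\in\{XY,YZ,XZ\}$, write $\Delta_{AB}$ for the distortion of the pairs $(A_i,B_i)$ and set
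\[
\xi_{AB}\coloneqq\Big(\sqrt{1-\alpha}\,\big(f(A_1)-f(B_1)\big),\ \sqrt{\alpha/2}\;\E[\Delta_{AB}\mid V]\Big),
\]
where $f$ is the feature map of the relevant space. Then $\xi_{XZ}=\xi_{XY}+\xi_{YZ}$, and $\E\|\xi_{XZ}\|_2^2=\La(\pi_{XZ})$ by Lemma~\ref{lem:representation}.

The law of $V$ given $(X_1,Y_1,X_2,Y_2)$ depends only on $(X_1,Y_2)$, and its law given $(Y_1,Z_1,Y_2,Z_2)$ depends only on $(Y_1,Z_2)$. The argument of Step~1 in Appendix~\ref{pf:gluing} therefore gives $\E\|\xi_{XY}\|_2^2\le\La(\pi_{XY})$ and $\E\|\xi_{YZ}\|_2^2\le\La(\pi_{YZ})$. By Minkowski's inequality,
\[
\La(\pi_{XZ})^{1/2}\le\La(\pi_{XY})^{1/2}+\La(\pi_{YZ})^{1/2}.
\]

\noindent\textbf{(Dispersion gap).}
By Lemma~\ref{lem:representation}, $\E[\Delta^2]-\R(\pi)=\E[\mathrm{Var}(\Delta\mid U)]$. Given $U=(x,y)$, the terms $\dX(x,X_2)$ and $\dY(Y_1,y)$ are independent, with $X_2\sim\pi(\cdot\mid y)$ and $Y_1\sim\pi(\cdot\mid x)$. Their variances add, and $U\sim\mu\otimes\nu$.
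\end{proof}

\end{document}
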